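# A NESTED ISHIKAWA ALGORITHM AND THE CLASSIFICATION OF QUADRATIC CONDITIONS FOR FIXED POINT AND VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonexpansiveness, pseudocontractivity, cocoercivity and their usual relaxations are quadratic inequalities on the increments of a mapping. We consider every class of mappings in Hilbert space defined by such inequalities, provided that it contains the constant mappings and has a finite maximal Lipschitz constant $L\ge1$. We ask how many evaluations a deterministic algorithm needs, independently of the dimension, to reach residual $\varepsilon$. For finitely many inequalities, the answer is $\Theta(\log(1/\varepsilon))$, $\Theta(1/\varepsilon)$ or infinite. For arbitrarily many, a class containing the firmly nonexpansive mappings is solvable if and only if it contains neither a dilation nor a planar shear. The upper bounds come from a nested Ishikawa algorithm whose cost is governed by an explicit integral. In particular, Ishikawa's hypothesis that increments of $I-\mathbb T$ make an angle at most $\pi/2$ with those of the argument can be relaxed to any angle below $\pi$. The complexity stays polynomial, and we determine its exponent within a factor $\sqrt2$. We give applications to forward-backward splitting with arbitrary step size and to nonmonotone inclusions with uniform $P$-functions.

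**Keywords.** Fixed point problem, variational inclusion problem, Ishikawa iteration, scaled relative graph, oracle complexity.

## 1. Introduction and Preliminaries

Let $\mathcal H$ be a real Hilbert space and let $\mathbb T:\mathcal H\to\mathcal H$. We study the problem of finding $f^*$ with

$$\mathbb Af^*=0,\qquad \mathbb A:=I-\mathbb T,\tag{1.1}$$

using only evaluations of $\mathbb T$. The variational inclusion $0\in(\mathbb F+\mathbb G)f^*$, with $\mathbb G$ maximal monotone, is the case $\mathbb T=J:=(I+\gamma\mathbb G)^{-1}(I-\gamma\mathbb F)$.

Ishikawa [9] introduced the iteration

$$\begin{cases}g^k=(1-\alpha^k)f^k+\alpha^k\mathbb Tf^k,\\ f^{k+1}=(1-\beta^k)f^k+\beta^k\mathbb Tg^k\end{cases}\tag{1.2}$$

in order to pass from nonexpansive mappings to Lipschitz pseudocontractions, that is, to monotone $\mathbb A$. Cholamjiak [4] recently combined (1.2) for $\mathbb T=J$ with two inertial terms and a projection. The weak convergence theorem in [4] assumes that $\mathbb F$ is $\beta$-cocoercive and $\gamma<2\beta$, so that $J$ is again nonexpansive. This raises a general question. How far can the hypothesis on $\mathbb T$ be weakened before every iteration built from $\mathbb T$ must fail?

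So far the question has been treated one hypothesis at a time. Write $\Delta f=f-h$ and $\Delta\mathbb A=\mathbb Af-\mathbb Ah$. Nonexpansive mappings need $\Theta(1/\varepsilon)$ evaluations for residual $\varepsilon$ [13, 18], and higher derivatives do not help [10]. Under the cohypomonotonicity condition

$$\langle\Delta\mathbb A,\Delta f\rangle\ge-\rho\|\Delta\mathbb A\|^2,\tag{1.3}$$

Lee and Kim [12] obtained the same order when $\rho\operatorname{Lip}(\mathbb A)<1/2$. Alacaoglu, Kim and Wright [1] reached $\rho\operatorname{Lip}(\mathbb A)<1$, up to a logarithm, which is the widest range known to us. Compositions of related classes are studied in [7]. Potential theory handles general spectral sets for linear problems [5] and near a solution of a smooth problem [2], but it gives no global nonlinear guarantee.

We treat all hypotheses of this kind together.

**Definition 1.1.** A *quadratic class* consists of all mappings $\mathbb T$, on real Hilbert spaces, such that

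$$a_i\|\Delta\mathbb A\|^2+b_i\langle\Delta\mathbb A,\Delta f\rangle+c_i\|\Delta f\|^2\ge0\quad\text{for all }f,h\text{ and all }i,$$

where $\{(a_i,b_i,c_i)\}$ is a given finite or infinite family of real triples. Its *region* is

$$\Omega=\{z\in\mathbb C: a_i|z|^2+b_i\operatorname{Re}z+c_i\ge0\text{ for all }i\}.$$

The class is *admissible* if $1\in\Omega$ and $1\le L:=\sup_{z\in\Omega}|z-1|<\infty$.

The condition $1\in\Omega$ says that constant mappings belong to the class. The case $L<1$ is covered by Banach's theorem.

To a pair $f\ne h$ attach the numbers $z$ with $|z|=\|\Delta\mathbb A\|/\|\Delta f\|$ and $\operatorname{Re}z=\langle\Delta\mathbb A,\Delta f\rangle/\|\Delta f\|^2$. These numbers form the scaled relative graph of Ryu, Hannah and Yin [21], and $\mathbb T$ is in the class exactly when they all lie in $\Omega$. Since $\|\Delta\mathbb A+t\Delta f\|=|z+t|\|\Delta f\|$ for real $t$, every member is $L$-Lipschitz and satisfies

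$$\|\Delta\mathbb A+t\Delta f\|\ge d(t)\|\Delta f\|\tag{1.4}$$

with $d(t)=\operatorname{dist}(-t,\Omega)$. We put

$$\kappa(t)=\int_t^{8L}\frac{ds}{d(s)}.\tag{1.5}$$

**Definition 1.2.** The *complexity* $N(\varepsilon)$ of a class is the least $N$ for which some deterministic algorithm on $\ell_2$ has the following property. Given $f^0$, it makes at most $N$ evaluations and returns $f$ with $\|f-\mathbb Tf\|\le\varepsilon$, whenever $\mathbb T$ is in the class and has a fixed point within distance $1$ of $f^0$. The class is *solvable* if $N(\varepsilon)<\infty$ for all $\varepsilon>0$.

Our upper bounds hold in every Hilbert space, and our lower bounds use affine mappings only. For admissible classes we prove the following.

1. If $\Omega$ misses $(-\infty,0]$, the cost of gaining one digit lies between $e^{\kappa(0)/2}$ and $e^{4\kappa(0)}$, up to absolute constants (Theorem 3.2).
2. For finitely many inequalities, $N(\varepsilon)$ is $\Theta(\log(1/\varepsilon))$, $\Theta(1/\varepsilon)$ or infinite, according to how $\Omega$ meets $(-\infty,0]$ (Theorem 3.3).
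3. A class containing the firmly nonexpansive mappings is solvable exactly when it avoids two explicit families of linear mappings (Theorem 3.4).
4. Lipschitz mappings satisfying the angle condition
$$\langle\Delta\mathbb A,\Delta f\rangle\ge-\cos\psi\,\|\Delta\mathbb A\|\|\Delta f\|,\qquad 0<\psi<\pi/2,\tag{1.6}$$
have polynomial complexity. For $L>1$ the exponent lies between $\pi/(2\psi)$ and $\sqrt2\,\pi/(2\psi)$ (Theorem 3.5).

Minimizing over $t$ shows that (1.6) is equivalent to (1.4) with $d(t)=t\sin\psi$ for all $t>0$, so it defines a quadratic class. The limit $\psi=\pi/2$ is Ishikawa's hypothesis. Condition (1.3) with $\rho\operatorname{Lip}(\mathbb A)<1$ implies (1.6), but the converse fails (Example 2.7). A differential form of (1.6) was used in [11] to prove invertibility of Sobolev mappings.

Two lemmas will be needed. The convexity behind the first is known; see [19].

**Lemma 1.3.** *A quadratic class is closed under orthogonal direct sums. If its region contains $1$, then the region is connected, and with any two real points it contains the circle having them as a diameter.*

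*Proof.* The defining inequalities add over orthogonal summands. The map $z\mapsto(\operatorname{Re}z,|z|^2)$ is a homeomorphism of the closed upper half-plane onto $\{(u,v):v\ge u^2\}$. It makes the inequalities linear and takes semicircles with real centre to segments. Thus the upper half of $\Omega$ corresponds to a convex set, and it meets the lower half at $1$. □

**Lemma 1.4.** [20, Chapter 5] *Let $K\subset\mathbb C$ be compact and connected, with more than one point. Let $\Phi$ map the unbounded component of its complement conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$. For $z$ in that component:*

1. *$|q(z)|\le|\Phi(z)|^n\max_K|q|$ for every polynomial $q$ of degree at most $n$;*
2. *$|\Phi(z)|\le4\max_{w\in K}|z-w|/\operatorname{diam}K$;*
3. *if $\Phi(z)>1$ is real, then $|\Phi'(z)|\ge(\Phi(z)-1)/(2\operatorname{dist}(z,K))$.*

Part 1 is Bernstein's lemma. Part 2 follows from the equilibrium potential and the bound $\operatorname{cap}K\ge\operatorname{diam}K/4$. Part 3 is Koebe's one-quarter theorem for $\Phi^{-1}$ on the half-plane $\operatorname{Re}w>1$.

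## 2. Convergence Results

Let $\mathbb T$ be $L$-Lipschitz with $L\ge1$, and fix $t\in[0,8L)$. In Algorithm 2.1 and Theorem 2.2, $d$ is any positive $1$-Lipschitz function on $[t,8L]$ for which (1.4) holds on that interval, and $\kappa$ is given by (1.5). These two statements are valid in every Banach space.

**Algorithm 2.1.** *Nested Ishikawa algorithm*

**Initialization:** Choose $f^0$. Put $t_0=8L$ and $t_j=\max\{t,\ t_{j-1}-d(t_{j-1})/3\}$. Let $m$ be the first index with $t_m=t$.

**Step 1:** Define $S_0(f,b)=(\mathbb Tf+b)/(1+t_0)$.

**Step 2:** For $j=1,\dots,m$, define $S_j(f,b)=g^3$, where

$$g^0=f,\qquad g^{i+1}=S_{j-1}\big(g^i,\ b+(t_{j-1}-t_j)g^i\big),\quad i=0,1,2.$$

**Step 3:** For $k\ge0$, compute $f^{k+1}=S_m(f^k,tf^0)$.

**Theorem 2.2.** *For every $b$, the equation $\mathbb Ap+tp=b$ has a unique solution, and*

$$\|S_m(f,b)-p\|\le\tfrac18\|f-p\|\quad\text{for all }f.\tag{2.1}$$

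*One application of $S_m$ uses $3^m\le3e^{3.82\kappa(t)}$ evaluations of $\mathbb T$. Consequently:*

1. *If $t=0$, then $\mathbb T$ has a unique fixed point $f^*$, and $\|f^k-f^*\|\le8^{-k}\|f^0-f^*\|$.*
2. *If $t>0$ and $f^*$ is a fixed point, then*
$$\|\mathbb Af^k\|\le\big(t+(1+L)8^{-k}\big)\big(1+t/d(t)\big)\|f^0-f^*\|.$$

*Proof.* Since $d$ is $1$-Lipschitz, each of the first $m-1$ intervals $[t_j,t_{j-1}]$ contributes at least $\log(4/3)$ to $\kappa(t)$. Hence $m$ is finite, and the cost bound follows from $\log3/\log(4/3)<3.82$.

We prove by induction on $j$ that $\mathbb A+t_jI$ is bijective and that (2.1) holds for $S_j$ and $t_j$. For $j=0$, the mapping $S_0(\cdot,b)$ is a $\fr18$-contraction whose fixed point is the solution.

Assume the claim for $j-1$. By (1.4), the mapping

$$Qg=(\mathbb A+t_{j-1}I)^{-1}\big(b+(t_{j-1}-t_j)g\big)$$

is a $\frac13$-contraction. Its fixed points are exactly the solutions of $\mathbb Ap+t_jp=b$, so there is a unique solution $p$. The induction hypothesis gives

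$$\|g^{i+1}-p\|\le\tfrac18\|g^i-Qg^i\|+\|Qg^i-p\|\le\big(\tfrac18\cdot\tfrac43+\tfrac13\big)\|g^i-p\|=\tfrac12\|g^i-p\|.$$

Three steps restore the factor $\frac18$. This proves (2.1) and part 1.

For part 2, let $\mathbb Ap=t(f^0-p)$. Applying (1.4) to $p$ and $f^*$ gives $d(t)\|p-f^*\|\le t\|f^0-f^*\|$. Therefore $\|f^0-p\|\le(1+t/d(t))\|f^0-f^*\|$. Finally, $\|\mathbb Af^k\|\le\|\mathbb Ap\|+(1+L)\|f^k-p\|$. □

**Remark 2.3.** As in (1.2), each new point is a convex combination of a value of $\mathbb T$ and earlier points. Nested contractions were used for monotone equations in [6], and a related continuation argument appears in [3]. Here three warm-started steps per level suffice for every accuracy, as in the analysis of multigrid W-cycles [8].

We next use $S_m$ inside an anchored iteration. The potential function is of the type used in [12].

**Theorem 2.4.** *Suppose that (1.3) holds with $\rho\ge1$, that the assumptions of Theorem 2.2 hold with $t=1/(2\rho)$, and that $f^*$ is a fixed point. Choose $n$ with $8^{n-1}\ge1+2\rho(1+L)$. For $k\ge0$, put*

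$$w^k=f^0+\tfrac k{k+1}(f^k+\rho\mathbb Af^k-f^0),\qquad g^k=w^k-\tfrac{2\rho k}{k+1}\mathbb Af^k,$$

*and obtain $f^{k+1}$ by applying $S_m(\cdot,tw^k)$ to $g^k$ a total of $n$ times. Then*

$$\|\mathbb Af^k\|\le\frac{2\|f^0-f^*\|}{\rho k},\qquad k\ge1.$$

*Proof.* Translate so that $f^0=0$. Put $c^k=k\mathbb Af^k$, $y^k=f^k+\rho\mathbb Af^k$ and $\delta=\|c^{k+1}-c^k\|/(k+1)$.

Let $p+2\rho\mathbb Ap=w^k$. Then $g^k-p=2\rho(\mathbb Ap-\frac k{k+1}\mathbb Af^k)$, and (2.1) yields

$$\|f^{k+1}-p\|\le2\rho\,8^{-n}\big(\delta+(1+L)\|f^{k+1}-p\|\big).$$

Hence $\|f^{k+1}-p\|\le4\rho\,8^{-n}\delta$. The error $\xi=f^{k+1}+2\rho\mathbb Af^{k+1}-w^k$ thus satisfies $\|\xi\|\le\rho\delta/2$.

With $s=\rho c^{k+1}-(k+1)\xi$, we have

$$k(y^{k+1}-y^k)=-y^{k+1}-s,\qquad(k+1)(y^{k+1}-y^k)=-y^k-s.$$

By (1.3), $\langle\mathbb Af^{k+1}-\mathbb Af^k,y^{k+1}-y^k\rangle\ge0$. Multiplying by $k(k+1)$, we obtain

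$$\langle c^k,y^k\rangle-\langle c^{k+1},y^{k+1}\rangle\ge\langle c^{k+1}-c^k,s\rangle\ge\tfrac\rho2\big(\|c^{k+1}\|^2-\|c^k\|^2\big).$$

Since $c^0=0$, it follows that $\langle c^k,y^k\rangle+\frac\rho2\|c^k\|^2\le0$. Condition (1.3) also gives $\langle c^k,y^k-f^*\rangle\ge0$. Thus $\frac\rho2\|c^k\|^2\le\|c^k\|\|f^*\|$. □

Under (1.6), Theorem 2.2 already gives complexity $O(\varepsilon^{-4/\sin\psi})$. We now improve the exponent by using the inner product. The scheme has the fractional weights of [14]. Its analysis uses time shifts, in the spirit of [23], and the homotopy argument of [15]. The main point is to apply a different inequality of the class at each time lag.

Define $\alpha\in(0,1)$ and the weights $\theta_j>0$ by

$$\cos^2(\pi\alpha/2)=\cos\psi,\qquad(1-\zeta)^\alpha=1-\sum_{j\ge1}\theta_j\zeta^j.\tag{2.2}$$

Then $\theta_1=\alpha$ and $\sum_j\theta_j=1$. For $x\in\ell_2(\mathbb Z;\mathcal H)$, put $\hat x(\omega)=\sum_kx^ke^{-ik\omega}$ and

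$$(\mathbb Dx)^k=x^{k+1}-\sum_{j\ge1}\theta_jx^{k+1-j},\qquad[x]_\sigma^2=\frac1{2\pi}\int_{-\pi}^\pi|\omega|^\sigma\|\hat x(\omega)\|^2d\omega.$$

The symbol of $\mathbb D$ is $D(\omega)=e^{i\omega}(1-e^{-i\omega})^\alpha$, and $|D(\omega)|\le|\omega|^\alpha$. In the rest of this section, $C$ denotes constants depending only on $\psi$ and $L$.

**Lemma 2.5.** *There is $\mu\ge1/\alpha$, depending only on $\psi$ and $L$, with the following property. Let $\mathbb B$ be $(L+2)$-Lipschitz, satisfy (1.6), and have $\mathbb B0=0$. If $x,y\in\ell_2(\mathbb Z;\mathcal H)$ and $\mu(\mathbb Dx)^k+\mathbb Bx^k=y^k$ for all $k$, then*

$$\mu[x]_{1+\alpha}\le C[y]_{1-\alpha}.$$

*Proof.* Put $r^k=\mu^{-1}\mathbb Bx^k$, $X=[x]_{1+\alpha}$ and $Y=\mu^{-1}[y]_{1-\alpha}$. Write $(\Delta_jx)^k=x^{k+j}-x^k$. The constants in this proof do not depend on $\mu$.

For $\tau>0$ and $j\ge1$, condition (1.6) implies

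$$2\langle\Delta_jr,\Delta_jx\rangle+\cos\psi\big(\tau j^\alpha\|\Delta_jr\|^2+\tau^{-1}j^{-\alpha}\|\Delta_jx\|^2\big)\ge0.\tag{2.3}$$

For $0<\sigma<2$, let $W_\sigma(\omega)=\sum_{j\ge1}j^{-1-\sigma}(1-\cos j\omega)$. A Riemann sum shows that, as $\omega\to0$,

$$\frac{W_\sigma(\omega)}{|\omega|^\sigma}\to I_\sigma:=\int_0^\infty\frac{1-\cos u}{u^{1+\sigma}}du=\frac{\pi}{2\Gamma(1+\sigma)\sin(\pi\sigma/2)}.$$

In particular, this ratio is bounded on $[-\pi,\pi]$.

Multiply (2.3) by $j^{-2}$, sum over $j$, and substitute $\hat r=\mu^{-1}\hat y-D\hat x$. Parseval's identity and the Cauchy-Schwarz inequality give

$$\int_{-\pi}^{\pi}R\,\|\hat x\|^2d\omega\le C(XY+Y^2),\tag{2.4}$$

where

$$R=2W_1\operatorname{Re}D-\cos\psi\big(\tau W_{1-\alpha}|D|^2+\tau^{-1}W_{1+\alpha}\big).$$

Take $\tau=(I_{1+\alpha}/I_{1-\alpha})^{1/2}$. By (2.2),

$$\lim_{\omega\to0}\frac{R(\omega)}{|\omega|^{1+\alpha}}=\pi\cos\frac{\pi\alpha}2\Big(1-\big(\Gamma(2-\alpha)\Gamma(2+\alpha)\big)^{-1/2}\Big).$$

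This limit is positive because $\Gamma$ is strictly log-convex and $\Gamma(2)=1$. As $R$ is bounded, (2.4) yields $\omega_0>0$ such that

$$X^2\le C\int_{\omega_0<|\omega|\le\pi}\|\hat x\|^2d\omega+C(XY+Y^2).$$

The last integral is at most $C\|\Delta_1\mathbb Dx\|^2$. By the equation and the Lipschitz property of $\mathbb B$, it is therefore at most $C(\mu^{-2}X^2+Y^2)$. For large $\mu$ the first term can be absorbed on the left, and we obtain $X\le CY$. □

**Theorem 2.6.** *Let $\mathbb T$ be $L$-Lipschitz, let (1.6) hold, and let $\|f^0-f^*\|\le1$ for some fixed point $f^*$. For $0<\varepsilon\le1$, residual $\varepsilon$ is reached with at most $C\varepsilon^{-1/\alpha}$ evaluations.*

*Proof.* For $0<\lambda\le1$, put $\mathbb A_\lambda f=\mathbb Af+\lambda(f-f^0)$. We first show that, from any point $f$, the quantity $\|\mathbb A_\lambda f\|$ can be halved with $C\lambda^{-1/\alpha}$ evaluations.

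For $\nu\in[0,1]$, let $\mathbb B_\nu u=\nu(\mathbb A(f+u)-\mathbb Af)+\lambda u$. Then $\|\Delta\mathbb B_\nu+s\Delta u\|\ge(\lambda+s)\sin\psi\,\|\Delta u\|$ for $s\ge0$, so Lemma 2.5 applies to $\mathbb B_\nu$. For $y\in\ell_2$ vanishing at negative indices, the recursion

$$\mu(\mathbb Dx)^k+\mathbb B_\nu x^k=y^k,\qquad x^k=0\ \ (k\le0),\tag{2.5}$$

determines $x$ explicitly.

Suppose for the moment that $x\in\ell_2$, and let $n=\lceil(16\mu/(\lambda\sin\psi))^{1/\alpha}\rceil$. We have

$$\lambda\sin\psi\,\|x\|\le\|y\|+\mu[x]_{2\alpha},\qquad[x]_{2\alpha}\le n^{-\alpha}\|x\|+n^{(1-\alpha)/2}[x]_{1+\alpha}.$$

The second inequality follows by splitting the integral at $|\omega|=1/n$. Together with Lemma 2.5, these give

$$\mu\|\mathbb Dx\|\le\mu[x]_{2\alpha}\le\tfrac1{15}\|y\|+Cn^{(1-\alpha)/2}[y]_{1-\alpha}.\tag{2.6}$$

They also give $\|x\|\le C_\lambda\|y\|$, with $C_\lambda$ independent of $\nu$.

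We now show that $x\in\ell_2$ always holds. For $\nu=0$, the generating function of $x$ is that of $y$ multiplied by $\zeta/(\mu(1-\zeta)^\alpha+\lambda\zeta)$. Since $\lambda\le\mu\theta_1$, the denominator has modulus at least $\lambda$ on the unit disc. So the claim holds for $\nu=0$.

Assume it for some $\nu$ and all $y$. Let $x$ solve (2.5) for $\nu'$, where $|\nu'-\nu|(1+L)C_\lambda\le\frac12$. Denote by $x_{\le K}$ its truncation to indices at most $K$. Up to index $K$, the sequence $x$ agrees with the solution for $\nu$ with right side $y+(\mathbb B_\nu-\mathbb B_{\nu'})x_{\le K}$. Hence

$$\|x_{\le K}\|\le C_\lambda\|y\|+\tfrac12\|x_{\le K}\|$$

for all $K$, and $x\in\ell_2$. Finitely many such steps reach $\nu=1$.

Now take $\nu=1$ and $y^k=-\chi_k\mathbb A_\lambda f$, where $M$ is a positive integer and

$$\chi_k=\max\{0,\min\{1,\ k/M,\ 3-k/M\}\}.$$

We have $\|\chi\|^2\le3M$ and $[\chi]_2^2\le C/M$, so $[\chi]_{1-\alpha}^2\le CM^\alpha$ by Hölder's inequality. If $M$ is a sufficiently large constant multiple of $n$, then (2.6) gives

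$$\mu\|\mathbb Dx\|\le\tfrac12\sqrt M\,\|\mathbb A_\lambda f\|.$$

For $M\le k\le2M$, equation (2.5) reads $\mathbb A_\lambda(f+x^k)=-\mu(\mathbb Dx)^k$. The best of these points therefore halves $\|\mathbb A_\lambda f\|$, at a cost of $2M+1$ evaluations.

Finally, run through $\lambda=1,\frac12,\frac14,\dots$ while maintaining $\|\mathbb A_\lambda f\|\le(1+L)\lambda$. This holds initially for $f=f^0$. Comparing $f$ with $f^*$ in (1.4) shows that it implies $\|f-f^0\|\le1+(2+L)/\sin\psi$. Thus both $\|\mathbb Af\|$ and $\|\mathbb A_{\lambda/2}f\|$ are at most $C\lambda$, and a bounded number of halvings restores the inequality for $\lambda/2$. Stop when $C\lambda\le\varepsilon$ and sum the geometric series of costs. □

**Example 2.7.** Regard $L_2([0,1];\mathbb C)$ as a real Hilbert space, and let $\mathbb Tf(s)=(1+(1+i)s)f(s)$. The Cauchy-Schwarz inequality gives (1.6) with $\psi=\pi/4$. Functions supported near $s=0$ violate (1.3) for every $\rho$. A step of (1.2) multiplies $f(s)$ by a number with real part $1+\beta^k(1+\alpha^k)s$. Hence no choice of weights in $[0,1]$ ever decreases the residual. Theorem 2.6 reaches residual $\varepsilon$ with $O(\varepsilon^{-2.75})$ evaluations.

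## 3. Complexity Results

Throughout this section the class is admissible. Let $\mathcal Q_N$ be the set of real polynomials $q$ of degree at most $N+1$ with $q(0)=0$ and $q'(0)=1$. Put

$$E_N=\min_{q\in\mathcal Q_N}\max_{z\in\Omega}|q(z)|.$$

The following lemma adapts Nemirovsky's resisting oracle [17]; see also [18].

**Lemma 3.1.** *Suppose that $N(\varepsilon)\le N$.*

1. *If $B$ is a real matrix with $I-B$ in the class and $v$ is a unit vector, then $\|q(B)v\|\le\varepsilon$ for some $q\in\mathcal Q_N$.*
2. *$E_N\le\varepsilon$.*

*Proof.* 1. Let $f^0=0$, and let $h^0,\dots,h^{N-1}$ be the queries and $h^N$ the output. Put $V_k=\operatorname{span}\{Bv,\dots,B^kv\}$, with $V_0=\{0\}$.

We construct a linear isometry $U$ into $\ell_2$ while the algorithm runs. When $h^k$ is announced for $k<N$, extend $U$ from $V_k$ to $V_{k+1}$, choosing any new direction orthogonal to $h^0,\dots,h^k$. After the output, extend $U$ to the whole space, with all new directions orthogonal to $h^0,\dots,h^N$. Then $U^*h^k\in V_k$ for every $k$. Define

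$$\mathbb Af=UB(U^*f-v)+(I-UU^*)f.$$

The answer $\mathbb Ah^k=h^k+U((B-I)U^*h^k-Bv)$ involves $U$ only on $V_{k+1}$, so the construction is consistent. By Lemma 1.3, $I-\mathbb A$ is in the class, and it fixes the unit vector $Uv$. Finally,

$$\varepsilon\ge\|\mathbb Ah^N\|\ge\|B(v-U^*h^N)\|=\|q(B)v\|$$

for some $q\in\mathcal Q_N$.

2. Let $q_*$ minimize the convex function $\max_\Omega|q|^2$ on $\mathcal Q_N$. By the optimality condition, zero is a convex combination, with weights $\nu_j$, of the gradients on $\mathcal Q_N$ of $q\mapsto|q(z_j)|^2$ at finitely many maximizing points $z_j\in\Omega$. Hence

$$\sum_j\nu_j|q(z_j)|^2\ge\sum_j\nu_j|q_*(z_j)|^2=E_N^2\qquad(q\in\mathcal Q_N).$$

Apply part 1 to $B=\operatorname{diag}(z_j)$, viewed as a real matrix, and $v=(\sqrt{\nu_j})_j$. □

**Theorem 3.2.** *Suppose that $\Omega\cap(-\infty,0)=\emptyset$. There are absolute constants $c,C>0$ such that the following hold.*

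1. *If $0\notin\Omega$, then for $0<\varepsilon<d(0)/4$,*
$$c\,e^{\kappa(0)/2}\log\frac{d(0)}{4\varepsilon}\le N(\varepsilon)\le Ce^{4\kappa(0)}\log\frac{1+L}\varepsilon.$$
2. *If $0\in\Omega$, then for $0<\varepsilon\le1/12$ and $0<t\le1$,*
$$N(\varepsilon)\ge c\,e^{\kappa(6\varepsilon)/2},\qquad N\big(4t^2/d(t)\big)\le Ce^{4\kappa(t)}.$$

*Proof.* The upper bound in part 1 is Theorem 2.2(1). In part 2 we have $d(s)\le s$, so $\kappa(t)\ge\log(8L/t)$. Apply Theorem 2.2(2) with $k=\lceil\log_8((1+L)/t)\rceil\le1+\kappa(t)$.

For the lower bounds, we prove that

$$N(\varepsilon)\ge\tfrac1{140}\,e^{\kappa(2r)/2}\log(r/\varepsilon)\qquad(0<\varepsilon<r\le\tfrac14).\tag{3.1}$$

Let $K=\{z\in\Omega:|z|\ge r\}$. This is the region of a quadratic class and contains $1$, so it is connected. If $K\ne\Omega$, then $K$ has a point of modulus $r$, because $\Omega$ is connected.

We have $\operatorname{diam}K\ge L/2$. Indeed, either $K$ contains a point at distance $L$ from $1$, or $L\le5/4$ and $\operatorname{diam}K\ge3/4$.

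Put $d_K(s)=\operatorname{dist}(-s,K)$. For $s\ge2r$, either $d_K(s)=d(s)$, or else $d(s)\ge s-r$ and $d_K(s)\le s+r$. Therefore

$$\int_{2r}^{8L}\frac{ds}{d_K(s)}\ge\kappa(2r)-\int_{2r}^\infty\Big(\frac1{s-r}-\frac1{s+r}\Big)ds=\kappa(2r)-\log3.$$

The set $K$ is symmetric about the real axis and misses $(-\infty,0]$. We may thus normalize $\Phi$ so that $\phi(s)=\Phi(-s)$ is real, greater than $1$, and increasing for $s\ge0$. Lemma 1.4 gives $\phi(8L)\le80$ and $(\log(\phi-1))'\ge1/(2d_K)$. Integrating, we find

$$\phi(0)-1\le80\sqrt3\,e^{-\kappa(2r)/2}\le140\,e^{-\kappa(2r)/2}.$$

Bernstein's lemma, applied to $q(z)/z$ at $z=0$, gives $E_N\ge r\phi(0)^{-N}$. Now (3.1) follows from Lemma 3.1.

For part 1, take $r=d(0)/4$ and note that $\kappa(0)-\kappa(2r)\le1$. For part 2, take $r=3\varepsilon$. □

In part 1, the asymptotic cost per digit for the whole nonlinear class is thus at most an absolute constant times the eighth power of the cost for its affine members.

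**Theorem 3.3.** *Suppose that the class is defined by finitely many inequalities. As $\varepsilon\to0$, exactly one of the following holds, with constants depending on the class.*

1. *$\Omega\cap(-\infty,0]=\emptyset$, and $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*
2. *$\Omega\cap(-\infty,0]=\{0\}$, and $N(\varepsilon)=\Theta(1/\varepsilon)$.*
3. *$\Omega$ contains a negative number $-t$, and $N(\varepsilon)=\infty$ for $\varepsilon<\min\{t,1\}$.*

*The conclusions in cases 1 and 3 also hold for infinitely many inequalities.*

*Proof.* Case 1 is Theorem 3.2(1).

In case 3, Lemma 1.3 shows that $\Omega$ contains the circle with diameter $[-t,1]$. The maximum principle and Cauchy's estimate for $q'(0)$ give $E_N\ge\min\{t,1\}$ for every $N$.

In case 2, $\Omega$ contains the circle with diameter $[0,1]$. Bernstein's inequality for the derivative of a polynomial gives $E_N\ge1/(2N+2)$.

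For the matching upper bound, note that every negative number violates some defining inequality. By finiteness, one triple $(a,b,c)$ satisfies $at_n^2-bt_n+c<0$ along a sequence $t_n\downarrow0$. Since $0\in\Omega$, this forces $c=0$ and $b\ge0$. If $b=0$, then $a<0$, contrary to $1\in\Omega$. Hence $b>0$, and (1.3) holds with $\rho=\max\{1,a/b\}$. As $d>0$ on $(0,\infty)$, Theorem 2.4 applies with a fixed number of evaluations per iteration. □

Case 2 places no restriction on $\rho\operatorname{Lip}(\mathbb A)$. With infinitely many inequalities, one further obstruction appears.

**Theorem 3.4.** *Suppose that the class contains all firmly nonexpansive mappings. Then it is solvable if and only if it contains no dilation $(1+t)I$ with $t>0$ and no shear*

$$\begin{pmatrix}1&-\eta\\0&1\end{pmatrix},\qquad\eta>0.$$

*In that case, Algorithm 2.1 reaches every prescribed residual with a suitable $t>0$.*

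*Proof.* A dilation prevents solvability by Theorem 3.3(3). For a shear $I-B$ we have $B^2=0$, so $q(B)=B$ for every $q\in\mathcal Q_N$. Lemma 3.1(1) with $v=(0,1)$ then gives $N(\varepsilon)=\infty$ for $\varepsilon<\eta$.

Conversely, suppose that there is no dilation. Then $[0,1]\subset\Omega$ and $d>0$ on $(0,\infty)$. If $\inf_{0<t\le1}t^2/d(t)=0$, Theorem 3.2(2) proves solvability by Algorithm 2.1.

Otherwise, $d(t)\le t^2/\sigma$ on $(0,1]$ for some $\sigma\in(0,1]$. We show that the shear with $\eta=\sigma/4$ belongs to the class. For a unit increment $(u_1,u_2)$, the associated number $z$ has $|z|=\eta|u_2|$ and $\operatorname{Re}z=\eta u_1u_2$. Thus $z$ lies in the union $\Sigma$ of the two circles $|z\mp i\eta/2|=\eta/2$. We must check that $\Sigma\subset\Omega$.

First,

$$d(t)^2+\eta\,d(t)\le t^2\qquad(t>0).\tag{3.2}$$

For $t\le\sigma/2$, each term on the left is at most $t^2/4$. For $t\ge\sigma/2$, the nondecreasing function $t-d(t)$ is at least $\eta$, which again gives (3.2). Inequality (3.2) says that $d(t)\le\operatorname{dist}(-t,\Sigma)$.

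Consider a defining inequality with $a_i>0$. The set where it fails is empty or is an open disc, with real centre, disjoint from $\Omega$. If the centre is $-t<0$, the radius is at most $d(t)$, so the disc misses $\Sigma$. Otherwise the disc lies in $\operatorname{Re}z>1$ and again misses $\Sigma$.

If $a_i\le0$, the inequality holds on a closed disc, a half-plane or the whole plane. This set is symmetric about the real axis and contains $\Omega$. It therefore contains $1$ and a point within distance $\sigma/4$ of $-\sigma/2$. Hence it contains $[-\eta,1]$, and so it contains the disc $|z|\le\eta$, which includes $\Sigma$. □

**Theorem 3.5.** *Let $L>1$ and $0<\psi<\pi/2$. For the class of $L$-Lipschitz mappings satisfying (1.6), there are $c,C>0$, depending on $\psi$ and $L$, such that for small $\varepsilon$,*

$$c\,\varepsilon^{-\pi/(2\psi)}\le N(\varepsilon)\le C\varepsilon^{-p},\qquad p=\frac{\pi}{2\arccos\sqrt{\cos\psi}}\le\sqrt2\,\frac{\pi}{2\psi}.$$

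*Both exponents tend to $1$ as $\psi\to\pi/2$.*

*Proof.* The upper bound is Theorem 2.6. Convexity of $u\mapsto\cos\sqrt u$ on $[0,\pi^2]$ gives $\cos\psi\le\cos^2(\psi/\sqrt2)$, which is the stated estimate for $p$.

The lower bound is a case of Szegő's inequality at a corner [22], and we include a proof. Put $a=(L-1)\sin\psi$ and $\nu=\pi/(2\psi)$. Let $K$ be the union of the two closed discs whose boundaries pass through $0$ and $a$ and are tangent at $0$ to the rays $\arg z=\pm(\pi-\psi)$. Their diameter is $L-1$, so $K\subset\Omega$.

The map $W=z/(z-a)$ takes the exterior of $K$ onto the sector $|\arg W|<\psi$. Hence $\Phi=(1+W^\nu)/(1-W^\nu)$.

Let $n=N+1$ and $r=a/(1+(2n)^{1/\nu})$. At points outside $K$ with $|z|=r$, we have $|W|^\nu\le1/(2n)$ and thus $|\Phi|^n\le3$. Lemma 1.4(1) and Cauchy's estimate give

$$E_N\ge\frac r3\ge\frac a9\,(N+1)^{-1/\nu}.$$

Lemma 3.1 completes the proof. □

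## 4. Applications

We return to the inclusion $0\in(\mathbb F+\mathbb G)f$ and take $\mathbb T=J$. We do not impose the additional constraint set used in [4].

Put $x=\Delta f$, $a=\gamma\Delta\mathbb F$, $r=\Delta\mathbb A$ and $w=r+tx$, where $t\ge0$. Monotonicity of $\mathbb G$ gives

$$\langle r-a,x-r\rangle\ge0.\tag{4.1}$$

Substituting $r=w-tx$, expanding, and dividing by $1+t$, we obtain

$$t\|x\|^2+\langle a,x\rangle\le(2\|x\|+\|a\|)\|w\|.\tag{4.2}$$

The first application removes the restriction $\gamma<2\beta$.

**Corollary 4.1.** *Let $\mathbb F$ be $\beta$-cocoercive, let $\mathbb G$ be maximal monotone, and suppose that a solution $f^*$ exists. For every $\gamma>0$, the iteration of Theorem 2.4 gives*

$$\|f^k-Jf^k\|\le2\|f^0-f^*\|/k.$$

*The number of evaluations of $J$ per iteration depends only on $\gamma/\beta$.*

*Proof.* The mapping $J$ is $(1+\gamma/\beta)$-Lipschitz, and (4.2) gives (1.4) with $d(t)=t/(2+\gamma/\beta)$. By (4.1),

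$$\langle r,x\rangle\ge\|r\|^2-\|a\|\|r\|+\frac\beta\gamma\|a\|^2\ge\Big(1-\frac\gamma{4\beta}\Big)\|r\|^2.$$

Apply Theorem 2.4 with $\rho=\max\{1,\gamma/(4\beta)\}$. □

The second application needs no monotonicity of $\mathbb F$. Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_n$ carry the norm $\|f\|_\infty=\max_i\|f_i\|$. In the spirit of [16], call $\mathbb F$ a *uniform $P$-function* with constant $\sigma>0$ if

$$\max_i\langle\Delta\mathbb F_i,\Delta f_i\rangle\ge\sigma\|\Delta f\|_\infty^2.$$

This setting includes linear complementarity problems with a $P$-matrix.

**Corollary 4.2.** *Let $\mathbb F$ be a uniform $P$-function with constant $\sigma$ that is $\ell$-Lipschitz for $\|\cdot\|_\infty$. Let $\mathbb G=\mathbb G_1\times\dots\times\mathbb G_n$ with each $\mathbb G_i$ maximal monotone, and take $\gamma=1/\ell$. Then the inclusion has a unique solution. For $0<\varepsilon\le1/2$, Algorithm 2.1 reduces the distance to it by the factor $\varepsilon$ using*

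$$e^{O(\ell/\sigma)}\log(1/\varepsilon)$$

*evaluations of $J$. The implied constant is absolute; in particular, it does not depend on $n$.*

*Proof.* The mapping $J$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Inequality (4.2) holds in each block. Using a block that attains the maximum in the $P$-property, we get $\|w\|_\infty\ge\frac\sigma{3\ell}\|x\|_\infty$ for all $t\ge0$. Apply Theorem 2.2(1) in the Banach space $(\mathcal H,\|\cdot\|_\infty)$ with $d\equiv\sigma/(3\ell)$. □

## 5. Conclusions

For admissible quadratic classes, dimension-free computation of fixed points is governed by the distance from the negative real axis to the region $\Omega$. With finitely many inequalities, only three orders of deterministic complexity occur. For classes containing the firmly nonexpansive mappings, dilations and shears are the only obstructions. When both are absent, a nested form of Ishikawa's iteration succeeds.

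Several questions remain open. We have not determined the exact exponent under the angle condition, nor whether it exceeds the exponent for affine mappings. The bounds in Theorem 3.2(2) need not be polynomially related when $d(t)/t\to0$. When $0\in\Omega$, our results concern residuals and do not assert convergence of the iterates. The lower bounds are proved only for deterministic algorithms.
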